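# Structural Properties of Uncoded Placement for Coded Delivery: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Cui, Liu and Caire optimized uncoded cache placement for the zero-padded delivery of Maddah-Ali and Niesen, with $N$ files and $K$ users whose requests are independent and identically distributed. Their main result states that optimal subfile sizes are symmetric in the users and monotone in file popularity, so that the problem reduces to a linear program with $(K+1)N$ variables. This result cannot be proved at full strength: the monotonicity and the reduction are false, already for two users and two files. We give short proofs of what is true for $K\ge2$. For files of positive popularity, an averaging argument gives symmetry in the users at every optimum. For the same files, an exchange argument gives a corrected monotonicity theorem and shows that equally popular files are partitioned alike. Finally, for every popularity distribution and cache size, the value of the linear program is at most $1/(1-(1-1/K)^K)<e/(e-1)$ times the optimal load for this delivery. The factor is the best possible for each $K$.

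## I. Introduction

In coded caching [1], the contents of user caches serve as side information, so that one transmission helps several users. When some files are requested more often than others, it is natural to fix the delivery rule and ask which placement minimizes the average load.

In [2], Jin *et al.* formulate this question as a convex program and state three structural theorems about its optimal solution. Theorem 1 says that the size of a subfile of a given file depends only on its *type*, the number of users storing it. Theorem 2 says that, in each positive type, more popular files have subfiles at least as large. Such placements are called *popularity-first*. Theorem 3 says that equally popular files have equal subfile sizes. The first two theorems yield the main result of [2], an equivalent linear program with $(K+1)N$ variables. The proofs rely on multinomial counts of request patterns and, for Theorem 2, on a swap whose effect is estimated by calculus.

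In [3], Daniel and Yu independently consider the same program and give a simpler solution of its symmetric form under uniform popularity. In [4], Saberali *et al.* use duality and submodularity to argue that an optimum is obtained by memory sharing between placements that give the most popular files one common type and leave the rest uncached. All these placements are popularity-first. In [5], Deng and Dong impose the popularity-first condition, citing [2], and solve the resulting linear program.

Placements that store some files entirely and code others appear, in different models, in [6]–[8]. In [7], they are reported to outperform two-group placements numerically when each cache serves several requests. The placement in our counterexample is a special case of the one in [8], where another delivery is used. We have not found an earlier observation that such placements contradict [2] or [4].

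This paper aims to simplify the proof of the main result of [2]. Part of that result is false, so we prove the valid parts and replace the rest. The contributions, all for $K\ge2$ and the delivery of Section III, are as follows.

- We prove [2, Thm. 1] for every optimal solution and every file of positive popularity, without counting request patterns (Theorem 1).
- We give an instance in which no optimal solution is popularity-first (Example 1). It disproves [2, Thm. 2], the reduction to the linear program, and the characterization in [4].
- We prove a corrected monotonicity theorem for files of positive popularity (Theorem 2). For such files it also yields [2, Thm. 3] and [2, Cor. 1].
- We determine the exact worst-case ratio between the value of the linear program and the true optimum (Theorem 3).

The proofs use no result of [2]–[8]. Standard ideas are credited where they appear.

## II. Problem Setting

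A server holds $N$ files of unit size and broadcasts to the users in $\mathcal K=\{1,\dots,K\}$. Each user has a cache of size $M\in[0,N]$. The requests $D_1,\dots,D_K$ are independent, with $\Pr[D_k=n]=p_n$ and $p_1\ge\dots\ge p_N\ge0$. As in the optimization in [2], subfile sizes are real numbers. We write $u^+=\max\{u,0\}$.

We assume $K\ge2$ throughout, and statements about *every* optimal solution concern files with $p_n>0$. Both restrictions are necessary. If $K=1$, $N=2$, $M=1$ and $p_1=p_2$, then caching just one of the two files is optimal. If $M=N$ and $p_N=0$, then file $N$ may be placed arbitrarily.

## III. Centralized Coded Caching Scheme

For $S\subseteq\mathcal K$, let $x_{n,S}$ be the fraction of file $n$ stored by exactly the users in $S$. The parameter $\mathbf x$ is feasible if

$$
x_{n,S}\ge0,\qquad \sum_{S}x_{n,S}=1\quad\forall n,\qquad \sum_n\sum_{S\ni k}x_{n,S}\le M\quad\forall k. \tag{1}
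$$

For each nonempty $T\subseteq\mathcal K$, the server sends the XOR, over $k\in T$, of the subfile of file $D_k$ indexed by $T\setminus\{k\}$. Shorter subfiles are padded with zeros. The average load is therefore

$$
\overline R(\mathbf x)=\sum_{\emptyset\ne T\subseteq\mathcal K}\mathbb E\Big[\max_{k\in T}x_{D_k,T\setminus\{k\}}\Big]. \tag{2}
$$

## IV. Average Load Minimization

### A. Problem Formulation

Problems 1–3 below are those with the same numbers in [2], up to a rescaling of the variables.

**Problem 1 (Placement Optimization).** Minimize $\overline R(\mathbf x)$ subject to (1). Denote the optimal value by $R^*$.

The minimum is attained, since the objective is continuous and the feasible set is nonempty and compact.

### B. Optimization under Arbitrary File Popularity

We begin with symmetry in the users.

**Theorem 1 (Symmetry w.r.t. Type).** *Problem 1 has an optimal solution in which $x_{n,S}$ depends only on $n$ and $|S|$. Every optimal solution has this property for each $n$ with $p_n>0$.*

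*Proof:* See Appendix A. ∎

The first assertion is the standard averaging over a symmetry group; see [9, Exercise 4.4] and, for caching codes, [10]. The second assertion comes from the equality case at a single request vector.

By Theorem 1, we may put $x_{n,S}=a_{n,s}/\binom Ks$, where $s=|S|$. Thus $a_{n,s}$ is the total fraction of file $n$ that has type $s$, a normalization also used in [3], [4]. In the notation of [2], $a_{n,s}=\binom Ks y_{n,s}$. We view $\mathbf a$ as a matrix with one row per file and columns $\mathbf a_0,\dots,\mathbf a_K$.

Since $\binom{K-1}{s-1}/\binom Ks=s/K$, the constraints (1) become

$$
a_{n,s}\ge0,\qquad\sum_{s=0}^Ka_{n,s}=1\quad\forall n,\qquad\sum_n\sum_{s=0}^K s\,a_{n,s}\le KM. \tag{3}
$$

Define

$$
c_s=\frac{K-s}{s+1},\qquad \Phi_j(\mathbf v)=\mathbb E\big[\max\{v_{D_1},\dots,v_{D_j}\}\big].
$$

There are $\binom K{s+1}=c_s\binom Ks$ sets $T$ of size $s+1$, so (2) becomes

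$$
R(\mathbf a)=\sum_{s=0}^{K-1}c_s\,\Phi_{s+1}(\mathbf a_s). \tag{4}
$$

**Problem 2 (Symmetric Placement).** Minimize $R(\mathbf a)$ subject to (3). By Theorem 1, the optimal value is $R^*$.

To evaluate $\Phi_j(\mathbf v)$, divide $[0,1]$ into intervals $I_n$ of lengths $p_n$, arranged from left to right in nondecreasing order of $v_n$. A uniform point of $[0,1]$ then represents a request. The maximum is attained at the rightmost of $j$ independent points, which has density $ju^{j-1}$. Hence

$$
\Phi_j(\mathbf v)=\sum_n v_n\int_{I_n}ju^{j-1}\,du. \tag{5}
$$

This is the usual sorting formula for a Lovász extension, a notion applied to this problem in [4].

The popularity-first condition, which [2, Thm. 2] asserts at the optimum, reads

$$
a_{1,s}\ge a_{2,s}\ge\dots\ge a_{N,s},\qquad s=1,\dots,K. \tag{6}
$$

It fixes the order of the intervals in (5) for every column $s\ge1$. Since $\Phi_1$ is linear, $R$ is linear under (6).

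**Problem 3 (Popularity-First Linear Program).** Minimize $R(\mathbf a)$ subject to (3) and (6). Denote the optimal value by $R_{\rm LP}$.

Problems 2 and 3 are not equivalent.

**Example 1 (Failure of Popularity-First Placement).** Let $K=N=2$, $(p_1,p_2)=(0.8,0.2)$ and $M=3/2$. Let both users store all of file 1, and let them store different halves of file 2. The server sends nothing if both request file 1, and one message of length $1/2$ otherwise. Thus

$$
R^*\le\tfrac12(1-0.8^2)=0.18 .
$$

Now let $\mathbf a$ satisfy (3) and (6). The memory constraint is equivalent to $\sum_n(2a_{n,0}+a_{n,1})\ge1$. By (5) and $a_{1,1}\ge a_{2,1}$,

$$
\begin{aligned}
R(\mathbf a)&=1.6\,a_{1,0}+0.4\,a_{2,0}+0.48\,a_{1,1}+0.02\,a_{2,1}\\
&\ge0.4\,(a_{1,0}+a_{2,0})+0.25\,(a_{1,1}+a_{2,1})\ \ge\ 0.2 .
\end{aligned}
$$

So $R^*<R_{\rm LP}$, and no optimal solution satisfies (6). ∎

The faulty step is in [2, App. D, Statement (ii)]. There, two entries of a column are swapped, the type-0 entries are adjusted to restore the row sums, and the result is taken to be feasible. In Example 1, swapping $a_{1,1}=0$ with $a_{2,1}=1$ forces $a_{1,0}=-1$.

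Condition (6) is preserved by memory sharing, so the example also contradicts the characterization in [4]. The solution in [5] should be read as a solution of Problem 3.

The failure is not confined to large $M/N$. Appending files of popularity zero leaves both bounds in Example 1 valid. The feasible sets are compact and do not depend on the popularities, so by continuity the gap persists when the new files receive sufficiently small positive popularity.

The following property does hold.

**Theorem 2 (Corrected Monotonicity w.r.t. File Popularity).** *Let $K\ge2$, let $\mathbf a$ be any optimal solution of Problem 2, and let $p_n\ge p_m>0$. If $a_{n,s}<a_{m,s}$ for some $s\ge1$, then*

$$
a_{n,0}=0\qquad\text{and}\qquad a_{n,t}\le a_{m,t}\quad\text{for all }t<s .
$$

*Proof:* See Appendix B. ∎

In words, as the type increases, the difference $a_{n,s}-a_{m,s}$ can change sign only from negative to positive. The proof replaces the swap of [2] by a small transfer that preserves the mean of each column. This is a weighted Pigou–Dalton transfer, familiar from majorization theory [11].

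**Corollary 1 (Ordering and Symmetry w.r.t. File).** *Let $K\ge2$, let $\mathbf a$ be any optimal solution of Problem 2, and let $p_n\ge p_m>0$.*

1. *If $a_{n,0}>0$, then $a_{n,s}\ge a_{m,s}$ for all $s\ge1$.*
2. *For every $r$, $\sum_{s\ge r}a_{n,s}\ge\sum_{s\ge r}a_{m,s}$.*
3. *File $n$ occupies at least as much memory as file $m$, with equality if and only if their rows coincide.*
4. *If $p_n=p_m$, then the two rows coincide.*

*Proof:* See Appendix C. ∎

Part 1 recovers the inequality of [2, Thm. 2] whenever part of the more popular file is uncached. Part 3 contains [2, Cor. 1], whose original proof used the false theorem. Part 4 is [2, Thm. 3] for the optimal solutions of Problem 2.

### C. Optimization under Uniform File Popularity

The closed-form solution in [2, Lemma 5] is unaffected, and it is the unique solution of Problem 1 itself.

**Corollary 2 (Uniform Popularity).** *Let $K\ge2$ and $p_n=1/N$ for all $n$, and suppose that $t=KM/N$ is an integer. The only optimal solution of Problem 1 has $x_{n,S}=1/\binom Kt$ for $|S|=t$ and $x_{n,S}=0$ otherwise. Its load is $(K-t)/(t+1)$.*

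*Proof:* See Appendix D. ∎

This is the scheme of [1]. The last step of the proof uses the convexity of $c_s$, as in [3].

## V. Optimality Gap of the Linear Program

We now determine how much can be lost by solving Problem 3 in place of Problem 1. Let

$$
\rho_K=\frac1{1-(1-1/K)^K}.
$$

This quantity increases from $\rho_2=4/3$ towards $e/(e-1)\approx1.582$.

**Theorem 3 (Tight Gap).** *Let $K\ge2$. For every $N$, every $M\in[0,N]$ and every popularity distribution,*

$$
R^*\le R_{\rm LP}\le\rho_KR^* . \tag{7}
$$

*For every $N\ge2$, there is an instance with positive popularities in which*

$$
\frac{R_{\rm LP}}{R^*}\ge\frac{\phi}{1-(1-\phi/K)^K}>1,\qquad \phi=1-\frac1N . \tag{8}
$$

*Letting $N\to\infty$ shows that $\rho_K$ is the smallest constant, depending only on $K$, for which (7) holds.*

*Proof:* See Appendix E. ∎

Thus the equivalence claimed in [2] has a counterexample for every pair $K,N\ge2$, but the linear program always gives a constant-factor approximation. The proof combines a three-step rearrangement of the placement with two known devices: the threshold expression of Lai and Robbins for expected maxima [12], and the concavity estimate used by Goemans and Williamson in randomized rounding [13]. What we need of both is derived in the appendix.

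## VI. Conclusion

For zero-padded delivery with at least two users, the two symmetry theorems of [2] hold at every optimum for files of positive popularity, and they have short proofs. The monotonicity theorem and the resulting equivalence with a linear program are false. They are replaced by Theorem 2 and by the tight factor $\rho_K$. We have not obtained an exact linear program of polynomial size for Problem 1, and we make no claim about other delivery rules.

## Appendix A: Proof of Theorem 1

Let $\mathbf x$ be optimal. For a permutation $\pi$ of $\mathcal K$, put $x^\pi_{n,S}=x_{n,\pi(S)}$. The caches have equal size and the requests are exchangeable, so $\mathbf x^\pi$ is also optimal. The average $\bar{\mathbf x}=\frac1{K!}\sum_\pi\mathbf x^\pi$ is feasible, and $\bar x_{n,S}$ depends only on $n$ and $|S|$. For every request vector $\mathbf d$ and nonempty $T$,

$$
\max_{k\in T}\bar x_{d_k,T\setminus\{k\}}\le\frac1{K!}\sum_\pi\max_{k\in T}x^\pi_{d_k,T\setminus\{k\}}. \tag{9}
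$$

Taking expectations and summing over $T$ gives $\overline R(\bar{\mathbf x})\le R^*$. So $\bar{\mathbf x}$ is optimal, and (9) is an equality whenever $\mathbf d$ has positive probability.

Suppose $p_n>0$, and take $\mathbf d=(n,\dots,n)$. For any $l\in T$, the left side of (9) equals $\frac1{K!}\sum_\pi x^\pi_{n,T\setminus\{l\}}$. Each term of this sum is at most the corresponding term on the right, so equality holds term by term. The identity permutation shows that $x_{n,T\setminus\{l\}}$ is the same for all $l\in T$.

Hence $x_{n,S}$ is unchanged when one element of $S$ is replaced by an element outside $S$. Any two sets of equal size are connected by such replacements. ∎

## Appendix B: Proof of Theorem 2

Suppose that $a_{n,s}<a_{m,s}$ and that the conclusion fails. Then there is $t<s$ such that either $t=0$ and $a_{n,0}>0$, or $t\ge1$ and $a_{n,t}>a_{m,t}$. For small $\varepsilon>0$,

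- move $\varepsilon/p_n$ of file $n$ from type $t$ to type $s$;
- move $\varepsilon/p_m$ of file $m$ from type $s$ to type $t$.

The entries being reduced are positive, and the memory sum in (3) changes by $(s-t)\varepsilon(1/p_n-1/p_m)\le0$. So the result is feasible. The $p$-weighted sum of each column is preserved, so the cost of column $0$ is unchanged. Column $K$ has no cost.

Consider a column $r\in\{t,s\}$ with $1\le r\le K-1$. Of its two altered entries, the strictly smaller one rises and the larger one falls. In (5), place the smaller entry last among the entries equal to it, and the larger entry first among those equal to it. This order remains valid for small $\varepsilon$. If $I$ and $J$ are the intervals of the smaller and the larger entry, then $\Phi_{r+1}(\mathbf a_r)$ changes by

$$
\varepsilon\left(\frac1{|I|}\int_I(r+1)u^r\,du-\frac1{|J|}\int_J(r+1)u^r\,du\right).
$$

This is negative, because $I$ lies to the left of $J$. Optimality is therefore contradicted unless $(t,s)=(0,K)$.

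In that remaining case the new solution is again optimal, and for small $\varepsilon$ file $n$ has positive parts of both types $0$ and $K$. For small $\delta>0$, move $(K-1)\delta$ of file $n$ from type $0$, and $\delta$ from type $K$, into type $1$. The memory is unchanged. The cost of column $0$ falls by $K(K-1)\delta p_n$. One entry of column $1$ rises by $K\delta$, which matters only if $n\in\{D_1,D_2\}$. So the cost of column $1$ rises by at most

$$
c_1K\delta\,(2p_n-p_n^2)=K(K-1)\delta\,(p_n-p_n^2/2).
$$

The load strictly decreases, a contradiction. ∎

## Appendix C: Proof of Corollary 1

Part 1 is immediate from Theorem 2. Suppose that part 2 fails for some $r$. Both rows sum to one, so there are $s\ge r$ with $a_{n,s}<a_{m,s}$ and $t<r$ with $a_{n,t}>a_{m,t}$. This contradicts Theorem 2.

Part 3 follows from part 2 and the identity

$$
\sum_s s\,a_{n,s}=\sum_{r=1}^K\sum_{s\ge r}a_{n,s}, \tag{10}
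$$

since the tail sums determine a row. For part 4, apply part 2 to both $(n,m)$ and $(m,n)$. ∎

## Appendix D: Proof of Corollary 2

By Theorem 1 and Corollary 1, any optimal solution is symmetric and all rows of $\mathbf a$ equal one probability vector $(z_s)$. Its load is $\sum_sc_sz_s$, and the memory constraint is $\sum_ssz_s\le t$. The function $c(u)=(K+1)/(u+1)-1$ is strictly convex and strictly decreasing on $[0,K]$, and $c(s)=c_s$. By Jensen's inequality,

$$
\sum_sc_sz_s\ge c\Big(\sum_ssz_s\Big)\ge c(t).
$$

Equality holds throughout exactly when $z_t=1$, and this choice is feasible. ∎

## Appendix E: Proof of Theorem 3

### Proof of (7)

The first inequality holds because Problem 3 restricts Problem 2. For the second, let $\mathbf a$ be optimal for Problem 2.

For $2\le j\le K$, the function $1-(1-q)^j$ is concave and increasing on $[0,1]$. It vanishes at $0$, and at $q=1/j$ it equals $1/\rho_j\ge1/\rho_K$. Therefore

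$$
\min\{1,jq\}\le\rho_K\big(1-(1-q)^j\big). \tag{11}
$$

For $1\le s\le K-1$, let $q_s(\theta)=\Pr[a_{D_1,s}>\theta]$. Let $w_s$ be the least $\theta\ge0$ with $q_s(\theta)\le1/(s+1)$, and put $w_K=1$. Apply (11) with $j=s+1$ and $q=q_s(\theta)$, and integrate over $\theta\ge0$. The minimum equals $1$ for $\theta<w_s$ and $jq$ for $\theta\ge w_s$, so

$$
w_s+(s+1)\sum_np_n(a_{n,s}-w_s)^+\le\rho_K\,\Phi_{s+1}(\mathbf a_s). \tag{12}
$$

Any feasible $\mathbf b$ with $b_{n,s}\le w_s$ for all $n$ and all $s\ge1$ satisfies

$$
R(\mathbf b)\le U(\mathbf b):=K\sum_np_nb_{n,0}+\sum_{s=1}^{K-1}c_sw_s .
$$

We construct such a matrix that also satisfies (6).

*Step 1: trim.* For each $n$ and $1\le s\le K-1$, remove the excess $(a_{n,s}-w_s)^+$ from type $s$. Give a fraction $s/K$ of it to type $K$ and the rest to type $0$. The resulting matrix $\mathbf b$ uses the same memory and has $b_{n,s}\le w_s$ for $s\ge1$. By $K-s=c_s(s+1)$ and (12),

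$$
U(\mathbf b)=K\Phi_1(\mathbf a_0)+\sum_{s=1}^{K-1}c_s\Big(w_s+(s+1)\sum_np_n(a_{n,s}-w_s)^+\Big)\le\rho_KR^* .
$$

*Step 2: sort.* Permute entire rows of $\mathbf b$ so that $b_{1,0}\le\dots\le b_{N,0}$. Feasibility and the bounds $b_{n,s}\le w_s$ are preserved. By the rearrangement inequality, $U(\mathbf b)$ does not increase.

*Step 3: refill.* Let $u_n=1-b_{n,0}$. Keep column $0$, and distribute $u_n$ over the types $1,2,\dots,K$ in this order, filling type $s$ up to $w_s$:

$$
b'_{n,0}=b_{n,0},\qquad b'_{n,s}=\min\Big\{w_s,\Big(u_n-\sum_{t=1}^{s-1}w_t\Big)^+\Big\}\quad(s\ge1).
$$

For $1\le r\le K$,

$$
\sum_{s=1}^rb'_{n,s}=\min\Big\{u_n,\sum_{s=1}^rw_s\Big\}\ge\sum_{s=1}^rb_{n,s},
$$

with equality at $r=K$. So the row sums are preserved, and by (10) the memory does not increase. Since $u_1\ge\dots\ge u_N$, the matrix $\mathbf b'$ satisfies (6). Hence

$$
R_{\rm LP}\le R(\mathbf b')\le U(\mathbf b')=U(\mathbf b)\le\rho_KR^* .
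$$

### Proof of (8)

Take

$$
p_1=1-\frac\phi K,\qquad p_2=\dots=p_N=\frac1{KN},\qquad M=N-\frac{N-1}K .
$$

Giving file $1$ type $K$ and every other file type $K-1$ is feasible. Thus

$$
R^*\le\frac1K\big(1-(1-\phi/K)^K\big). \tag{13}
$$

Now let $\mathbf a$ satisfy (3) and (6). For $1\le s\le K-1$, both $p_n$ and $a_{n,s}$ are nonincreasing in $n$. Chebyshev's sum inequality gives

$$
\Phi_{s+1}(\mathbf a_s)\ge\sum_np_na_{n,s}\ge\frac1N\sum_na_{n,s},
$$

and also $c_s\ge(K-s)/K$. For $s=0$, use $c_0=K$ and $p_n\ge1/(KN)$. Together with (3), these bounds yield

$$
R(\mathbf a)\ge\frac1{KN}\sum_n\sum_{s=0}^K(K-s)\,a_{n,s}\ge\frac{KN-KM}{KN}=\frac\phi K .
$$

So $R_{\rm LP}\ge\phi/K$, and $R^*>0$ by (7). Comparing with (13) gives the first inequality in (8). The second is Bernoulli's inequality $(1-\phi/K)^K>1-\phi$. ∎
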